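\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\SL}{\textsc{SL-Makespan}}
\newcommand{\genSL}{\textsc{GenSL-Makespan}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ps}{p^{\star}}
\newcommand{\defoptproblem}[3]{\par\vspace{2.5mm}\noindent
\fbox{\begin{minipage}{0.935\columnwidth}
#1\par\vspace{1.5mm}
\textbf{Input:} #2\par\vspace{1.5mm}
\textbf{Objective:} #3
\end{minipage}}\par\vspace{2.5mm}}

\begin{document}

\title{Approximating the Makespan in Split Learning:\\
A Short Proof via Hall's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In split learning, clients hand the middle part of a neural network to helpers,
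and the training time depends on which helper serves which client and in what
order. For the model in which each helper has a limit on its number of clients,
Ganian, Mc~Inerney, and Tsigkari [INFOCOM~2026] obtained a polynomial-time
5-approximation algorithm by combining a known algorithm for capacitated
generalized assignment with a tailored scheduler. We give a short proof of their
theorem whose only outside ingredients are linear programming and bipartite
matching. The assignment is read off a matching in an explicit graph, which
streamlines the rounding of Shmoys and Tardos. The helpers may then run their
ready tasks in any order. The proof gives the better factor~3 without
preemption. With preemption, which the model permits, it gives the factor~2.
\end{abstract}

\section{Introduction}

Split Learning (SL)~\cite{VGSR18} lets weak devices (\emph{clients}) take part
in training a neural network by moving most of its layers to stronger machines
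(\emph{helpers}). A batch of data visits the helper twice, once in the forward
pass and once in the backward pass, and the client computes before, between, and
after these visits. Clients that share a helper delay one another. To keep the
training time (\emph{makespan}) low, one must therefore choose both an
assignment of clients to helpers and a schedule at each helper.

When the memory of a helper bounds the number of its clients, this problem is
called \SL. Ganian, Mc~Inerney, and Tsigkari proved that it can be approximated
within a factor of~5 in polynomial time, using schedules without
preemption~\cite[Thm.~4]{GMT26}. Their proof imports a 2-approximation algorithm
for the assignment~\cite[Thm.~2.3]{SS18} and then analyzes a scheduler with two
sorted queues. The purpose of this paper is to shorten both halves of that
argument, the imported one included.

\subsection{Our Contributions}

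Our \textbf{main contribution} is a short, self-contained proof that \SL\ has a
polynomial-time 3-approximation algorithm that never preempts a task
(Theorem~\ref{thm:three}). This implies \cite[Thm.~4]{GMT26} in full. Like the
earlier algorithm, ours starts from a linear program. We then join the clients
to numbered \emph{seats} at the helpers by one explicit inequality, and take a
matching. The analysis consists of three counts: the first verifies Hall's
condition, the second bounds the load of a helper, and the third bounds the time
that a client waits.

As a \textbf{second contribution}, we lower the factor to~2 by preempting the
tasks of at most one client per helper (Theorem~\ref{thm:two}). Preemption is
allowed in the definition of \SL, and the extra argument takes a few lines. The
best achievable factor is posed as an open problem in~\cite{GMT26}. Any constant
below~2 would also improve the classical bound for scheduling on unrelated
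machines~\cite{LST90}.

Finally, the third count also applies when memory demands vary. It shows that
the heuristic EquiD of~\cite{GMT26} is within a factor of~2 of the optimum
whenever its NP-hard assignment step is solved exactly
(Theorem~\ref{thm:greedy}).

\subsection{Related Work}\label{subsec:related}

Makespan minimization with several helpers was formulated by Tirana et
al.~\cite{TTIC24,TTIC25}. To our knowledge, the factor~5 of~\cite{GMT26} is the
only earlier guarantee for \SL. Its analysis passes to an auxiliary instance
without client-side delays, treats that instance by two exchange arguments, and
then pays separately for three kinds of delay. We replace all of this by
following a single client through the schedule. That idea goes back to Graham's
analysis of list scheduling~\cite{Graham66}; see~\cite{CHHMB19} for related
bounds on jobs that suspend themselves.

For the assignment, the linear program with overly long pairs removed is due to
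Lenstra, Shmoys, and Tardos~\cite{LST90}, as is the idea of rounding it up to
one extra job per machine. Saha and Srinivasan~\cite{SS18} handle cardinality
constraints by a random walk in a polytope. They also record two shorter routes,
which they credit to a referee and which are the closest precedents for our
rounding. The first is the method of Shmoys and Tardos~\cite{ST93}. It sorts the
fractional jobs of each machine, packs them into unit slots while splitting
those that overflow, rounds the resulting fractional matching, and charges each
slot to its predecessor. The second~\cite[Sec.~2]{SS18} constrains every prefix
of the sorted order, and proves by a rank argument that the resulting polytope
is integral.

Our seats play the role of the slots of~\cite{ST93}, and our inequality enforces
the upper bounds on prefixes from~\cite{SS18}. Thus, the guarantee of the
rounding is not new. What we gain is its verification, which needs neither the
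packing construction nor the integrality of a polytope. The factor~2 rests on
two further choices: we remove pairs according to the length of all five tasks
of a client, and we let the extra client of a helper use only idle time.

\section{Problem Formulation}\label{sec:defs}

We use the model of~\cite{GMT26}. A bipartite graph $G=(\cJ,\cI,\cE)$ links the
clients $\cJ=\{1,\dots,J\}$ to the helpers $\cI=\{1,\dots,I\}$. An assignment
$Y\colon\cJ\to\cI$ is \emph{feasible} if $(j,Y(j))\in\cE$ for every client~$j$
and every helper~$i$ receives at most $M_i$ clients. All numbers in the input
are non-negative integers written in binary.

\subsection{The Steps of SL Training}

Time is divided into unit slots. A client $j$ with $Y(j)=i$ has five tasks,
T1 to T5, which must be performed in this order and have lengths
\[
 r_j,\qquad p_{ij},\qquad \ell_j,\qquad p'_{ij},\qquad r'_j .
\]
The client itself performs T1 from time~$0$, and T3 and T5 as soon as their
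predecessors end. The helper performs T2 and T4. Each of these two tasks is
\emph{ready} from the end of its predecessor until its own end. We write
\[
 \ps_{ij}:=p_{ij}+p'_{ij}
 \quad\text{and}\quad
 a_{ij}:=r_j+\ps_{ij}+\ell_j+r'_j .
\]
So $\ps_{ij}$ is the work that $j$ brings to $i$, and $a_{ij}$ is the time that
$j$ would need if it had $i$ to itself. The \emph{load} of a helper is the total
work of its clients.

\subsection{Training Makespan of a Batch}

In a \emph{schedule}, each helper processes at most one ready task in each slot.
Tasks may be preempted, but may not change helpers. The \emph{makespan} is
$\max_j c_j$, where $c_j$ is the time at which T5 of client $j$ ends.

\defoptproblem{\SL}
{The graph $G$, the capacities $M_i$, and the lengths
$r_j,p_{ij},\ell_j,p'_{ij},r'_j$ for $i\in\cI$ and $j\in\cJ$.}
{Find a feasible assignment and a schedule whose makespan is the least possible,
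denoted by $\OPT$.}

A client \emph{waits} in a slot if one of its tasks is ready but is not being
processed. Let $w_j$ be the number of slots in which $j$ waits. In each slot
before $c_j$, either one of the five tasks of $j$ is being performed or $j$
waits. Hence,
\begin{equation}\label{eq:wait}
 c_j=a_{ij}+w_j,\qquad\text{where } i=Y(j).
\end{equation}

\section{\SL: Approximability}\label{sec:approx}

We rely on two textbook facts. First, in polynomial time, one can find a
rational solution of a system of rational linear inequalities or determine that
there is none~\cite{Kha79}. Second, if every subset $A$ of one side of a
bipartite graph has at least $|A|$ neighbors, then some matching covers that
side (Hall's theorem~\cite{Hall35}), and such a matching can be found in
polynomial time~\cite{HK73}.

For an integer $k\ge0$, let $\LP(k)$ be the following system in variables
$x_{ij}\ge0$, where $i\in\cI$ and $j\in\cJ$:
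\begin{align}
 x_{ij}&=0 &&\text{if } (j,i)\notin\cE \text{ or } a_{ij}>k,\label{lp:filter}\\
 \textstyle\sum_i x_{ij}&=1 &&\text{for all } j\in\cJ,\label{lp:client}\\
 \textstyle\sum_j x_{ij}&\le M_i &&\text{for all } i\in\cI,\label{lp:cap}\\
 \textstyle\sum_j \ps_{ij}x_{ij}&\le k &&\text{for all } i\in\cI.\label{lp:load}
\end{align}
Given a solution $x$, let
\[
 F_i(t):=\sum_{j\,:\,\ps_{ij}\ge t}x_{ij}
\]
be the fractional number of clients that bring at least $t$ units of work to
helper~$i$. This function is non-increasing and at most~$J$. Give each helper
\emph{seats} numbered $0,1,\dots,J-1$. Let $H$ be the bipartite graph in which
client $j$ is adjacent to seat $s$ of helper $i$ if and only if $x_{ij}>0$ and
\begin{equation}\label{eq:seat}
 s<F_i(\ps_{ij}).
\end{equation}
In words, the more work a client brings, the lower its seat number has to be.
We are now ready for the main result.

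\begin{algorithm}[t]
\caption{3-approximation for \SL}\label{alg:main}
Find the least integer $k\ge0$ for which $\LP(k)$ is feasible, and a
solution~$x$.

Find a matching in $H$ that covers $\cJ$. Let $Y(j)$ be the helper whose seat is
matched to~$j$.

Whenever a helper is free and has a ready task, let it run any such task to
completion.
\end{algorithm}

\begin{theorem}\label{thm:three}
Given an instance of \SL\ that has a feasible assignment,
Algorithm~\ref{alg:main} computes in polynomial time a feasible assignment and a
non-preemptive schedule of makespan at most $3\cdot\OPT$.
\end{theorem}

\begin{proof}
In an optimal solution, preemptive or not, every load is at most $\OPT$, and
$a_{ij}\le\OPT$ whenever $j$ is assigned to~$i$. The 0/1 vector of its
assignment therefore satisfies $\LP(\OPT)$, and so $k\le\OPT$.

\smallskip\noindent\emph{The matching exists.}
Let $A\subseteq\cJ$, and let $i$ be a helper with $\sum_{j\in A}x_{ij}>0$. Among
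the clients $j\in A$ with $x_{ij}>0$, let $u$ be one with the least $\ps_{ij}$.
By~\eqref{eq:seat}, the client $u$ alone is adjacent to
\[
 \lceil F_i(\ps_{iu})\rceil\ \ge\ \sum_{j\in A}x_{ij}
\]
seats of~$i$. Summing over the helpers and using~\eqref{lp:client}, we see that
$A$ has at least $|A|$ neighbors, so Hall's theorem applies. The assignment $Y$
respects $G$ by~\eqref{lp:filter}. It respects the capacities because every
occupied seat $s$ of helper $i$ satisfies $0\le s<F_i(0)\le M_i$
by~\eqref{lp:cap}.

\smallskip\noindent\emph{The loads are small.}
Let $B_i$ be the set of clients of helper $i$ that are not in seat~$0$. If
$j\in B_i$ and $\ps_{ij}\ge t$, then the seat $s$ of $j$ satisfies
$1\le s<F_i(t)$ by~\eqref{eq:seat}. There are thus at most $F_i(t)$ such
clients. Summing over the integers $t\ge1$ counts each $j\in B_i$ exactly
$\ps_{ij}$ times, and so
\begin{equation}\label{eq:load}
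 \sum_{j\in B_i}\ps_{ij}\ \le\ \sum_{t\ge1}F_i(t)
 \ =\ \sum_{j\in\cJ}\ps_{ij}x_{ij}\ \le\ k .
\end{equation}
A client $j$ in seat~$0$ adds $\ps_{ij}\le a_{ij}\le k$ by~\eqref{lp:filter}.
Hence, every load is at most~$2k$.

\smallskip\noindent\emph{The waits are short.}
By line~3, a client $j$ waits only while its helper $i$ is busy, so $w_j\le2k$.
Now \eqref{eq:wait} and~\eqref{lp:filter} give
\[
 c_j=a_{ij}+w_j\le 3k\le3\cdot\OPT .
\]

\noindent\emph{Running time.}
Feasibility of $\LP(k)$ is preserved when $k$ grows, and every feasible
assignment satisfies $\LP(U)$ for $U:=\sum_{i,j}a_{ij}$. So line~1 is a binary
search over $\{0,\dots,U\}$. Line~2 evaluates the $IJ$ numbers $F_i(\ps_{ij})$
and finds a matching in a graph with $J+IJ$ vertices. Line~3 fixes $2J$ start
times, each by advancing to the next moment at which the helper is free and has
a ready task.
\end{proof}

Instances without a feasible assignment are detected in line~1, since the
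matching step turns any solution of $\LP(U)$ into a feasible assignment.

In the above proof, half of the bound on $w_j$ is due to the client in seat~$0$.
Preemption lets us stop this client from delaying the others.

\begin{theorem}\label{thm:two}
Given an instance of \SL\ that has a feasible assignment, one can compute in
polynomial time a feasible assignment and a preemptive schedule of makespan at
most $2\cdot\OPT$. At each helper, the tasks of at most one client are
preempted.
\end{theorem}

\begin{proof}
Keep lines~1 and~2. At each helper $i$, first apply line~3 to the clients in
$B_i$ alone. Then process the ready tasks of the client in seat~$0$, if there is
one, whenever $i$ would otherwise be idle. Now every client $j$ of $i$,
including the one in seat~$0$, waits only while $i$ works for a client in~$B_i$.
Thus, $w_j\le k$ by~\eqref{eq:load}, and $c_j=a_{ij}+w_j\le2k\le2\cdot\OPT$. The
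first phase leaves at most $2J+1$ maximal idle intervals at $i$, and the second
phase scans them once from left to right, so the running time is polynomial.
\end{proof}

If $G$ is complete, every $M_i$ equals $J$, and only the T2s have non-zero
length, then \SL\ is the problem $R\,||\,C_{\max}$ of minimizing the maximum
load on unrelated machines (cf.~\cite[Thm.~3]{GMT26}). Consequently, replacing
the factor in Theorem~\ref{thm:two} by a smaller constant would improve on the
factor~2 of~\cite{LST90} for that problem.

\section{\genSL: A Guarantee for EquiD}\label{sec:gen}

In \genSL, each client $j$ has a memory demand $d_j$, and feasibility requires
the demands at helper $i$ to total at most~$M_i$. Deciding whether a feasible
assignment exists is then NP-hard~\cite[Thm.~5]{GMT26}, so
Theorems~\ref{thm:three} and~\ref{thm:two} do not extend unless
$\mathrm{P}=\mathrm{NP}$. However, identity~\eqref{eq:wait} does not involve
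memory. Call a schedule \emph{greedy} if no helper is idle while one of its
tasks is ready.

\begin{theorem}\label{thm:greedy}
Consider an instance of \genSL\ with optimal makespan $\OPT$, and a feasible
assignment with maximum load~$L$. Every greedy schedule for this assignment has
makespan at most $L+\OPT$.
\end{theorem}

\begin{proof}
A client $j$ of helper $i$ waits only while $i$ works for other clients, so
$w_j\le L-\ps_{ij}$. By~\eqref{eq:wait},
$c_j\le L+r_j+\ell_j+r'_j\le L+\OPT$.
\end{proof}

The heuristic EquiD~\cite{GMT26} uses an integer program to find a feasible
assignment that minimizes $L$, and its scheduler is greedy. If that program is
solved to optimality, then $L\le\OPT$, and the makespan is at most
$2\cdot\OPT$. Likewise, the 5-approximation algorithm of~\cite{GMT26} for \SL\
is greedy and has $L\le2\cdot\OPT$, so it in fact achieves the factor~3.

\section{Conclusion and Future Work}

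A linear program, one matching, and three counts suffice to approximate \SL\
within a factor of~3 without preemption, and within a factor of~2 with it. We
leave open whether the factor~2 can be reached without preemption. It would also
be interesting to obtain a constant factor by an equally short argument that
avoids linear programming.

\begin{thebibliography}{99}

\bibitem{VGSR18}
P.~Vepakomma, O.~Gupta, T.~Swedish, and R.~Raskar, ``Split learning for health:
Distributed deep learning without sharing raw patient data,''
arXiv:1812.00564, 2018.

\bibitem{GMT26}
R.~Ganian, F.~Mc~Inerney, and D.~Tsigkari, ``Makespan minimization in split
learning: From theory to practice,'' in \emph{Proc. of IEEE INFOCOM}, 2026.
arXiv:2602.06693.

\bibitem{SS18}
B.~Saha and A.~Srinivasan, ``A new approximation technique for
resource-allocation problems,'' \emph{Random Structures \& Algorithms},
vol.~52, no.~4, pp.~680--715, 2018. arXiv:1001.1470.

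\bibitem{LST90}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos, ``Approximation algorithms for
scheduling unrelated parallel machines,'' \emph{Mathematical Programming},
vol.~46, pp.~259--271, 1990.

\bibitem{TTIC24}
J.~Tirana, D.~Tsigkari, G.~Iosifidis, and D.~Chatzopoulos, ``Workflow
optimization for parallel split learning,'' in \emph{Proc. of IEEE INFOCOM},
pp.~1331--1340, 2024.

\bibitem{TTIC25}
J.~Tirana, D.~Tsigkari, G.~Iosifidis, and D.~Chatzopoulos, ``Minimization of
the training makespan in hybrid federated split learning,'' \emph{IEEE Trans.
on Mobile Computing}, vol.~24, no.~6, pp.~5400--5417, 2025.

\bibitem{Graham66}
R.~L. Graham, ``Bounds for certain multiprocessing anomalies,'' \emph{Bell
System Technical Journal}, vol.~45, no.~9, pp.~1563--1581, 1966.

\bibitem{CHHMB19}
J.-J. Chen, T.~Hahn, R.~Hoeksma, N.~Megow, and G.~von~der~Br\"uggen,
``Scheduling self-suspending tasks: New and old results,'' in \emph{Proc. of
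ECRTS}, LIPIcs vol.~133, pp.~16:1--16:23, 2019.

\bibitem{ST93}
D.~B. Shmoys and \'E.~Tardos, ``An approximation algorithm for the generalized
assignment problem,'' \emph{Mathematical Programming}, vol.~62, pp.~461--474,
1993.

\bibitem{Kha79}
L.~G. Khachiyan, ``A polynomial algorithm in linear programming,''
\emph{Soviet Mathematics Doklady}, vol.~20, pp.~191--194, 1979.

\bibitem{Hall35}
P.~Hall, ``On representatives of subsets,'' \emph{Journal of the London
Mathematical Society}, vol.~10, pp.~26--30, 1935.

\bibitem{HK73}
J.~E. Hopcroft and R.~M. Karp, ``An $n^{5/2}$ algorithm for maximum matchings
in bipartite graphs,'' \emph{SIAM Journal on Computing}, vol.~2, no.~4,
pp.~225--231, 1973.

\end{thebibliography}

\end{document}
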